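# A Short Proof of Consistency for Networks with Focally Sparse Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chernozhukov, Huang and Wang bound the error of a regularized minimum distance estimator in a large system of instrumental variable regressions with dependent data. Their proof imports a high-dimensional Nagaev inequality and a lower bound on sensitivity coefficients. We give a short proof that uses neither. The main step is an elementary concentration inequality, obtained by truncating quadratic variations at a level common to all coordinates. The resulting theorem needs fewer assumptions and has a smaller logarithmic factor. We also derive the linearization of the debiased estimator from a single identity.

*Keywords:* Dantzig selector, GMM, functional dependence, concentration, networks.

## 1 Introduction

The links in a financial network are seldom observed without error. Chernozhukov, Huang and Wang (2021), henceforth CHW, model the true network as a known one plus a sparse correction, which they estimate by regularized minimum distance (RMD). Their main consistency result, Theorem 3.1, on which their inference theory rests, states that with high probability

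$$
|\hat\theta-\theta^0|_a\lesssim (b_ns+b_n'+\lambda_n)\,s^{1/a}\,C(u)^{-1},\qquad a\in\{1,2\}. \tag{1}
$$

Here $s$ is the sparsity, $\lambda_n$ is the tuning parameter, $b_n,b_n'$ are sampling errors defined below, and $C(u)=\tilde c/(1+u)^2$ for $u>0$ and a constant $\tilde c>0$.

CHW follow the scheme of Belloni et al. (2018) and verify its two conditions by citation. For identification, Belloni et al. (2017, Theorem 1 and Corollary 2) bound the sensitivities of Gautier and Tsybakov (2011) by cutting a vector into ordered blocks. For concentration, which is the harder part, Zhang and Wu (2017, Theorem 6.2) approximate the process on dyadic time scales and form independent blocks. They then apply a Fuk–Nagaev inequality for random vectors and a moment inequality for Banach-valued martingales (Pinelis, 1994). Among later maximal inequalities, that of Mies and Steland (2022) also rests on Pinelis's theorem, while Hill (2025) works through Gaussian approximation.

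We make three simplifications. First, we prove concentration directly from Hölder's, Jensen's and Markov's inequalities. The ingredients are known: the decomposition by lags (Liu, Xiao and Wu, 2013), an exponential supermartingale (Bercu and Touati, 2008; Delyon, 2009), splitting into residue classes (Hoeffding, 1963; Janson, 2004), and truncation (Fuk and Nagaev, 1971). Our contribution is to truncate only the quadratic variation, so that one scalar remainder carries the heavy tails of every coordinate, and then to add the lags by convexity. Second, identification becomes one norm inequality for the population Jacobian, proved with the polytope idea of Cai and Zhang (2014). No empirical sensitivity is needed. Third, feasibility of $\hat\theta$ reduces the linearization of the debiased estimator to two terms. This gives a corrected form of CHW's Theorem 3.2. We do not treat their bootstrap theorem.

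We write $|v|_a$ for the $\ell_a$ norm of a vector and $v_I$ for $v$ with the entries outside $I$ set to zero. For matrices, $|\cdot|_a$ is the induced norm and $|\cdot|_{\max}$ is the largest absolute entry. Further, $\|X\|_r=(\mathsf E|X|^r)^{1/r}$, and $\mathsf E_n$ averages over $t=1,\dots,n$. The symbols $\lesssim$ and $\lesssim_P$ stand for $O(\cdot)$ and $O_P(\cdot)$.

Section 2 recalls the model and the estimators. Section 3 proves consistency and then linearization. The Appendix concerns the plug-in matrices of the debiasing step and plays no part in the proof of (1).

## 2 Model and Estimation

### 2.1 General model

For $j=1,\dots,p$ and $t=1,\dots,n$, let

$$
y_{j,t}=\tilde x_{j,t}^\top\beta_j^0+\varepsilon_{j,t},\qquad \mathsf E(z_{j,t}\varepsilon_{j,t})=0 .
$$

In a spatial network, for example, $\tilde x_{j,t}$ holds the weighted outcome of the known neighbours of $j$, followed by the outcomes of individual nodes. The coefficients of the latter are the sparse corrections.

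Stack the $\beta_j^0$ into $\theta^0\in\mathbb R^K$, and stack the scores $z_{j,t}(y_{j,t}-\tilde x_{j,t}^\top\beta_j)$ into

$$
g_t(\theta)=g_t(0)-J_t\theta\in\mathbb R^q,
$$

where $J_t$ has diagonal blocks $z_{j,t}\tilde x_{j,t}^\top$. Put $\hat g(\theta)=\mathsf E_ng_t(\theta)$, $G=-\mathsf EJ_t$ and $\hat G=-\mathsf E_nJ_t$.

### 2.2 Estimation

1. Let $\Theta\subseteq\mathbb R^K$ be a closed set containing $\theta^0$. The RMD estimator, a version of the Dantzig selector of Candès and Tao (2007), is any
$$
\hat\theta\in\arg\min\{|\theta|_1:\ \theta\in\Theta,\ |\hat g(\theta)|_\infty\le\lambda_n\}.
$$

2. Split $\theta=(\theta_1,\theta_2)$ and $G=(G_1,G_2)$, where $\theta_2$ is a nuisance parameter. For this step only, assume that the following inverses exist:
$$
\Upsilon=\{\mathsf Eg_t(\theta^0)g_t(\theta^0)^\top\}^{-1},\qquad \Xi=(G_2^\top\Upsilon G_2)^{-1},
$$
$$
A=G_1^\top\Upsilon(\mathbf I-G_2\Xi G_2^\top\Upsilon),\qquad B=(AG_1)^{-1}.
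$$
Given estimates $\hat A,\hat B$, the debiased estimator is $\check\theta_1=\hat\theta_1-\hat B\hat A\hat g(\hat\theta)$.

## 3 Main results

### 3.1 Consistency of the RMD estimator

Fix an integer $s\ge1$. We use the following part of CHW's assumptions.

**(C1)** (Dependence) The pair $(J_t,g_t(0))$ is a square integrable function of $(\xi_t,\xi_{t-1},\dots)$, the same for every $t$, where the $\xi_t$ are i.i.d.

**(C2)** (Tuning) $|\hat g(\theta^0)|_\infty\le\lambda_n$ with probability at least $1-\alpha$.

**(C3)** (Sparse singular values) There are constants $c',C'>0$ such that the following holds for $s\le m\le s(1+u)^2\log n$. Every submatrix $G_{H,I}$ with $|H|,|I|\le m$ has $|G_{H,I}|_2\le C'$. Every column set $I$ with $|I|\le m$ admits a row set $H$ with $|H|\le m$ and $|G_{H,I}w|_2\ge c'|w|_2$ for all $w$.

In particular, the errors need not be martingale differences.

#### 3.1.1 Concentration

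**DEFINITION 3.1** (Wu, 2005; Zhang and Wu, 2017). Let $X_t=f(\xi_t,\xi_{t-1},\dots)\in\mathbb R^N$ be square integrable. Obtain $X_t^*$ by replacing $\xi_0$ with an independent copy. For $r\ge2$ and $\varsigma>0$, set

$$
\delta_{i,\ell}=\|X_{i,\ell}-X^*_{i,\ell}\|_2,\qquad \omega_\ell=\big\||X_\ell-X_\ell^*|_\infty\big\|_r,
$$

$$
\Phi(X)=\max_i\sum_{\ell\ge0}\delta_{i,\ell},\qquad \Psi(X)=\sup_{d\ge0}\,(d+1)^\varsigma\sum_{\ell\ge d}\omega_\ell .
$$

A matrix-valued process is treated as the vector of its entries.

**LEMMA 3.1** (Concentration). *Let $S=\sum_{t=1}^n(X_t-\mathsf EX_t)$, and put*

$$
k_\ell=\min(\ell+1,n),\qquad h_\ell=n^{1/r}k_\ell^{1/2-1/r}\omega_\ell,\qquad \Gamma=\sum_{\ell\ge0}h_\ell .
$$

*Then for every $x>0$,*

$$
\mathsf P\big(|S|_\infty>4\sqrt{nx}\,\Phi(X)+5x\Gamma\big)\le 2Ne^{-x}+1/x .
$$

*Proof.* We may assume $\Gamma<\infty$, and then $\Phi(X)<\infty$ too. Let $\mathcal G_t=\sigma(\xi_t,\xi_{t+1},\dots)$ and

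$$
Y_t^{(\ell)}=\mathsf E(X_t\mid\mathcal G_{t-\ell})-\mathsf E(X_t\mid\mathcal G_{t-\ell+1}),\qquad M_\ell=\sum_{t=1}^nY_t^{(\ell)} .
$$

By telescoping and martingale convergence, $S=\sum_{\ell\ge0}M_\ell$ almost surely. Since $Y^{(\ell)}_\ell=\mathsf E(X_\ell-X_\ell^*\mid\mathcal G_0)$, Jensen's inequality and stationarity give

$$
\|Y^{(\ell)}_{i,t}\|_2\le\delta_{i,\ell},\qquad \big\||Y^{(\ell)}_t|_\infty\big\|_r\le\omega_\ell .
$$

Lags with $\omega_\ell=0$ contribute nothing and are discarded. In the first two steps we fix $\ell$ and drop it from $Y$, $k$ and $h$.

**Step 1: a common remainder.** Define

$$
Z_{i,t}=\tfrac12\{Y_{i,t}^2+\mathsf E(Y_{i,t}^2\mid\mathcal G_{t-\ell+1})\},\qquad \bar Z_t=\max_iZ_{i,t}.
$$

These are functions of $\xi_{t-\ell},\dots,\xi_t$, with $\mathsf EZ_{i,t}\le\delta_{i,\ell}^2$ and $\|\bar Z_t\|_{r/2}\le\omega_\ell^2$. Truncate at the level $\tau=h^2/k=(n/k)^{2/r}\omega_\ell^2$ by setting

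$$
Q_i=\sum_{t=1}^n\min(Z_{i,t},\tau),\qquad R_\ell=\frac1h\sum_{t=1}^n(\bar Z_t-\tau)_+ .
$$

Since $(z-\tau)_+\le z^{r/2}\tau^{1-r/2}$ for $z\ge0$, we have

$$
\sum_tZ_{i,t}\le Q_i+hR_\ell,\qquad \mathsf ER_\ell\le\frac{n\,\omega_\ell^r\,\tau^{1-r/2}}{h}=\frac{k\tau}h=h. \tag{2}
$$

**Step 2: one lag.** Let $0<\mu\le1/h$. For every real $y$,

$$
e^{y-y^2/2}\le1+y+y^2/2 .
$$

Indeed, the left side is at most $1+y$ for $y\ge0$, and $e^y\le1+y+y^2/2$ for $y\le0$. As $\mathsf E(Y_t\mid\mathcal G_{t-\ell+1})=0$, it follows that $\mathsf E(e^{\pm\mu Y_{i,t}-\mu^2Z_{i,t}}\mid\mathcal G_{t-\ell+1})\le1$. The corresponding factors with time index larger than $t$ are $\mathcal G_{t-\ell+1}$-measurable. Integrating out $t=1,\dots,n$ in turn therefore gives

$$
\mathsf E\exp\Big(\pm\mu M_{i,\ell}-\mu^2\sum_tZ_{i,t}\Big)\le1. \tag{3}
$$

Within each residue class modulo $k$, the variables $Z_{i,t}$, $1\le t\le n$, are independent. Also $k\mu^2\tau\le1$. Hölder's inequality over the $k$ classes, together with $e^y\le1+2y$ on $[0,1]$, gives

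$$
\mathsf Ee^{\mu^2Q_i}\le\prod_{t=1}^n\big(\mathsf Ee^{k\mu^2\min(Z_{i,t},\tau)}\big)^{1/k}\le e^{2n\mu^2\delta_{i,\ell}^2}. \tag{4}
$$

By (2) and $\mu h\le1$,

$$
\mu(\pm M_{i,\ell}-R_\ell)\le\Big(\pm\mu M_{i,\ell}-\mu^2\sum_tZ_{i,t}\Big)+\mu^2Q_i .
$$

Take $1/\mu=\sigma_{i,\ell}:=h_\ell+\delta_{i,\ell}\sqrt{n/x}$. The Cauchy–Schwarz inequality with (3) and (4) yields

$$
\mathsf E\exp\Big(\frac{\pm M_{i,\ell}-R_\ell}{2\sigma_{i,\ell}}\Big)\le e^{n\mu^2\delta_{i,\ell}^2}\le e^x. \tag{5}
$$

**Step 3: all lags.** Put $R=\sum_\ell R_\ell$ and $\sigma_i=\sum_\ell\sigma_{i,\ell}\le\Gamma+\Phi(X)\sqrt{n/x}$. Average (5) over $\ell$ with weights $\sigma_{i,\ell}/\sigma_i$. By convexity of the exponential,

$$
\mathsf E\exp\Big(\frac{\pm S_i-R}{2\sigma_i}\Big)\le e^x .
$$

Hence, outside an event of probability $2Ne^{-x}$, we have $|S_i|\le R+4x\sigma_i$ for all $i$. Finally $\mathsf ER\le\Gamma$ by (2), so $\mathsf P(R>x\Gamma)\le1/x$. ∎

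To express the lemma in CHW's terms, let $P_n=K\vee q\vee n$. Let $c_{n,\varsigma}=n^{1/r}$ if $\varsigma>1/2-1/r$, and $c_{n,\varsigma}=n^{1/2-\varsigma}$ if $0<\varsigma<1/2-1/r$. Grouping the terms of $\Gamma$ with $2^j\le\ell+1<2^{j+1}$ gives

$$
\Gamma\le n^{1/r}\Psi(X)\sum_{j\ge0}\min(2^{j+1},n)^{1/2-1/r}\,2^{-j\varsigma}\le C_{r,\varsigma}\,c_{n,\varsigma}\Psi(X).
$$

For $N\le P_n^4$, take $x=5\log P_n$. Then, with probability $1-o(1)$,

$$
|\mathsf E_nX_t-\mathsf EX_t|_\infty\le e_n(X):=c\,\Phi(X)\sqrt{\frac{\log P_n}n}+c\,\Psi(X)\,\frac{c_{n,\varsigma}\log P_n}n, \tag{6}
$$

where $c$ depends only on $r$ and $\varsigma$.

CHW's rates $b_n$ and $b_n'$ are this expression for $X_t=J_t$ and $X_t=g_t(0)$, with two enlargements. They replace $\Phi$ by a larger dependence adjusted norm, and they have $(\log P_n)^{3/2}$ in the second term. Thus

$$
e_n:=e_n(J)\lesssim b_n,\qquad e_n(g(0))\lesssim b_n' .
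$$

#### 3.1.2 Identification

**LEMMA 3.2** (Identification). *If the bounds in (C3) hold for an integer $m\ge1$, then every $v\in\mathbb R^K$ satisfies*

$$
|v|_2\le\frac{\sqrt m}{c'}\,|Gv|_\infty+\Big(1+\frac{C'}{c'}\Big)\frac{|v|_1}{\sqrt m}.
$$

*Proof.* By scaling, assume $|v|_1=m$. The set $I=\{j:|v_j|>1\}$ has at most $m$ elements. Choose $H$ for it as in (C3). The vector $w=v-v_I$ lies in the polytope $\{|w|_\infty\le1,\ |w|_1\le m\}$.

The vertices of this polytope have entries in $\{0,\pm1\}$. Indeed, with two fractional entries one can shift mass between them in either direction. With exactly one, the $\ell_1$ constraint is slack, so that entry can move in either direction. Each vertex is therefore $m$-sparse, with Euclidean norm at most $\sqrt m$.

By convexity, $|w|_2\le\sqrt m$ and $|(Gw)_H|_2\le C'\sqrt m$. Hence

$$
c'|v_I|_2\le|(Gv)_H-(Gw)_H|_2\le\sqrt m\,|Gv|_\infty+C'\sqrt m .
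$$

Now use $|v|_2\le|v_I|_2+\sqrt m$ and $\sqrt m=|v|_1/\sqrt m$. ∎

We also use the usual cone inequality in the following form:

$$
|\theta+v|_1\le|\theta|_1\quad\Longrightarrow\quad|v|_1\le2\sum_j\min(|\theta_j|,|v_j|). \tag{7}
$$

It follows by summing $|v_j|\le|\theta_j+v_j|-|\theta_j|+2\min(|\theta_j|,|v_j|)$, which is a triangle inequality for either value of the minimum.

Let $\zeta_s=\min_{|T|\le s}|\theta^0_{T^c}|_1$. This vanishes under exact sparsity.

**THEOREM 3.1.** *Assume (C1)–(C3). There is a constant $C_0$, depending only on $c'$ and $C'$, such that with probability at least $1-\alpha-o(1)$, for $a\in\{1,2\}$,*

$$
|\hat\theta-\theta^0|_a\le s^{1/a}\big\{2C_0(\lambda_n+e_n|\theta^0|_1)+4\zeta_s/s\big\}. \tag{8}
$$

*If $2C_0se_n\le1$, then on the same event*

$$
|\hat\theta-\theta^0|_a\le s^{1/a}\big\{4C_0\lambda_n+8\zeta_s/s\big\}. \tag{9}
$$

*Proof.* By (C2) and (6), the event $\{|\hat g(\theta^0)|_\infty\le\lambda_n,\ |\hat G-G|_{\max}\le e_n\}$ has the stated probability. On it, $\theta^0$ is feasible, so $\hat\theta$ exists and $|\hat\theta|_1\le|\theta^0|_1$. Put $v=\hat\theta-\theta^0$. From $\hat Gv=\hat g(\hat\theta)-\hat g(\theta^0)$ and from (7),

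$$
|Gv|_\infty\le2\lambda_n+e_n|v|_1,\qquad |v|_1\le2\sqrt s\,|v|_2+2\zeta_s. \tag{10}
$$

Let $\kappa=\lceil4(1+C'/c')\rceil$ and $C_0=4\kappa/c'$. Once $\log n\ge\kappa^2$, Lemma 3.2 applies with $m=\kappa^2s$ and gives

$$
|v|_2\le\tfrac14C_0\sqrt s\,|Gv|_\infty+\tfrac14|v|_1/\sqrt s. \tag{11}
$$

Set $\eta=C_0|Gv|_\infty+4\zeta_s/s$. Substituting (11) into the second inequality of (10) gives $|v|_1\le s\eta$. Then (11) gives $|v|_2\le\sqrt s\,\eta$. By the first inequality of (10),

$$
\eta\le2C_0\lambda_n+4\zeta_s/s+C_0e_n|v|_1 .
$$

Inserting $|v|_1\le2|\theta^0|_1$ proves (8). Inserting $|v|_1\le s\eta$ proves (9). ∎

**REMARK 3.1** (Recovering the rate of CHW). CHW take $|\theta^0|_1\lesssim s$ as part of sparsity, which is the source of their term $b_ns$. Since $e_n\lesssim b_n$ and $C(u)^{-1}\ge1/\tilde c$, bound (8) implies (1) under exact sparsity. This holds in both dependence regimes and does not use their growth condition $b_n(1+u)s\lesssim C(u)$. When that condition holds with a small enough constant, (9) removes $b_ns+b_n'$ from the rate and needs no bound on $|\theta^0|_1$.

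**REMARK 3.2** (Choice of $\lambda_n$). The theorem covers every $\lambda_n$ satisfying (C2), including the calibration that CHW quote from Chernozhukov et al. (2018). That calibration is not needed here. By (6), $\lambda_n=e_n(g(\theta^0))$ satisfies (C2) with $\alpha=o(1)$. Since $g_t(\theta^0)=g_t(0)-J_t\theta^0$, the triangle inequality gives $\lambda_n\lesssim b_n'+b_n|\theta^0|_1$. This choice therefore adds nothing to the order of (1).

**REMARK 3.3** (Approximate sparsity). With $|\theta^0|_1\lesssim s$, bound (8) implies (1) whenever

$$
\zeta_s\lesssim s\,(b_ns+b_n'+\lambda_n). \tag{12}
$$

If the ordered coefficients are $O(j^{-\bar a})$ with $\bar a>1$, then $\zeta_s\lesssim s^{1-\bar a}$. So (12) holds as soon as $s^{-\bar a}\lesssim b_ns+b_n'+\lambda_n$.

CHW allow $\bar a>1/2$ and leave $s$ unspecified, but (1) is false without a condition like (12). Take $p=K=q=n$, $\Theta=\mathbb R^n$, $\tilde x_{j,t}=z_{j,t}=1$, and independent random signs as errors. Take $r>2$, $\varsigma=1$ and $\lambda_n=2e_n(\varepsilon)$. Then $G=-\mathbf I$, $b_n=0$, and both $b_n'$ and $\lambda_n$ have order $\sqrt{\log n/n}$. The estimator soft-thresholds the sample means. By (6), with probability $1-o(1)$,

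$$
|\hat\theta_j-\theta^0_j|\ge\min(|\theta_j^0|,\lambda_n/2)\quad\text{for all }j .
$$

An $\ell_1$ error of at most $Cs\lambda_n$ thus forces $\zeta_{\lceil2Cs\rceil}\le Cs\lambda_n$. Hence (12) is necessary in this model, up to a constant factor in $s$. It fails, for example, when $\theta_j^0=j^{-3/4}$ and $s=\lceil n^{1/4}\rceil$. Taking instead $s$ coefficients equal to one shows that the factor $s^{1/a}$ cannot be reduced.

### 3.2 Linearization of the debiased estimator

Let $d_n$ be the right side of (8) for $a=1$, or that of (9) when it applies.

**THEOREM 3.2.** *Assume (C1)–(C3) with $\alpha=o(1)$. Suppose that $|A|_\infty\le\iota$, $|B|_\infty\le\vartheta$, $|\hat A-A|_\infty\lesssim_P\rho^A$ and $|\hat B-B|_\infty\lesssim_P\rho^B$. Then $\check\theta_1-\theta_1^0=-BA\hat g(\theta^0)+r_n$, where*

$$
|r_n|_\infty\lesssim_P\vartheta\iota\,e_nd_n+\{\iota\rho^B+(\vartheta+\rho^B)\rho^A\}\lambda_n. \tag{13}
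$$

*Proof.* Let $v=\hat\theta-\theta^0$. Since $BAG_1=\mathbf I$ and $AG_2=0$, we have $\hat\theta_1-\theta_1^0=BAGv$. Together with $\hat g(\hat\theta)=\hat g(\theta^0)+\hat Gv$, this gives

$$
r_n=BA(G-\hat G)v-(\hat B\hat A-BA)\hat g(\hat\theta).
$$

Bound the first term by (6) and Theorem 3.1. For the second, use $|\hat g(\hat\theta)|_\infty\le\lambda_n$ and $\hat B\hat A-BA=(\hat B-B)A+\hat B(\hat A-A)$. ∎

**REMARK 3.4** (Discussion on the remainder). The Appendix derives $\rho^A$ and $\rho^B$ for CHW's estimators. For $\lambda_n\lesssim\sqrt{\log q/n}$, the second term of (13) has the form of their $\varrho_{n,3}$. The first term replaces their $\varrho_{n,1}$. It is of no larger order when $\iota e_n\lesssim\ell_n^\Pi/M$ in their notation, as in their Remark 3.6. We do not claim this comparison in every regime. Their expansion omits the term $\hat B\hat A\hat G_2(\hat\theta_2-\theta_2^0)$, which need not vanish for regularized inverses and which (13) accounts for.

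## Appendix

### A.1 Thresholding and Approximate Inverses

Given an estimate $\hat D$ of a symmetric invertible matrix $D$, the CLIME estimator minimizes $\sum_{i,j}|C_{ij}|$ subject to $|\hat DC-\mathbf I|_{\max}\le\gamma$. It then replaces $C_{ij}$ and $C_{ji}$ by one of the two with the smaller modulus. For $0\le b<1$, let $[D]_b$ be the largest sum of $|D_{ij}|^b$ along a row or column, with $0^0=0$. The next lemma is essentially due to Bickel and Levina (2008) and Cai, Liu and Luo (2011).

**LEMMA A.1.** *The following bounds hold in each of the norms $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$.*

*(i) If $|\hat G_i-G_i|_{\max}\le\epsilon$, then hard thresholding of $\hat G_i$ at $2\epsilon$ has error at most $(3\epsilon)^{1-b}[G_i]_b$.*

*(ii) If $|D^{-1}|_1\le M$ and $M|\hat D-D|_{\max}\le\gamma$, then CLIME has error at most $2(2M\gamma)^{1-b}[D^{-1}]_b$.*

*Proof.* Since $|\cdot|_2^2\le|\cdot|_1|\cdot|_\infty$, it suffices to bound row and column sums. We use $\min(x,y)\le x^by^{1-b}$.

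(i) Let $g$ be an entry of $G_i$. If its estimate is deleted, the error is $|g|\le3\epsilon$. If it is kept, the error is at most $\epsilon\le|g|$. In both cases the error is at most $\min(|g|,3\epsilon)$.

(ii) The program separates over columns and $D^{-1}$ is feasible. So no column of $C$ exceeds the corresponding column of $D^{-1}$ in $\ell_1$ norm. The identity

$$
C-D^{-1}=D^{-1}\{(\hat DC-\mathbf I)+(D-\hat D)C\}
$$

then gives $|C-D^{-1}|_{\max}\le2M\gamma$. Symmetrization preserves both properties. Apply (7) to each column. ∎

### A.2 Rates for $\hat A$ and $\hat B$

Put

$$
\Pi=(G_1^\top\Upsilon G_1)^{-1},\qquad F=G_1^\top\Upsilon G_2\Xi G_2^\top\Upsilon G_1,\qquad V=(\mathbf I-F\Pi)^{-1}.
$$

Then $AG_1=\Pi^{-1}-F$, so $B=\Pi V$. This corrects the sign of $F$ in CHW's equation (13).

CHW estimate $G_i$ by its thresholded version $\tilde G_i$. They obtain $\hat\Upsilon$, $\hat\Pi$ and $\hat\Xi$ by applying CLIME to $\hat\Omega=\mathsf E_ng_t(\hat\theta)g_t(\hat\theta)^\top$, $\tilde G_1^\top\hat\Upsilon\tilde G_1$ and $\tilde G_2^\top\hat\Upsilon\tilde G_2$, respectively. Substitution defines $\hat A$, $\hat F$, $\hat V$ and $\hat B=\hat\Pi\hat V$.

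Admissible values of $\gamma$ follow by expanding the products. With $g_t=g_t(\theta^0)$ and $v=\hat\theta-\theta^0$,

$$
|\hat\Omega-\Upsilon^{-1}|_{\max}\le|(\mathsf E_n-\mathsf E)g_tg_t^\top|_{\max}+2|v|_1|\mathsf E_n(J_t\otimes g_t)|_{\max}+|v|_1^2|\mathsf E_n(J_t\otimes J_t)|_{\max},
$$

$$
|\tilde G_i^\top\hat\Upsilon\tilde G_i-G_i^\top\Upsilon G_i|_{\max}\le|\tilde G_i-G_i|_{\max}|\hat\Upsilon|_1(|\tilde G_i|_1+|G_i|_1)+|G_i|_1^2|\hat\Upsilon-\Upsilon|_{\max}.
$$

The first right side is controlled by (6) and Theorem 3.1. The second is controlled by the bounds in the proof of Lemma A.1.

The matrices $A$ and $F\Pi$ are sums of products of $G_1,G_2,\Upsilon,\Pi,\Xi$ and their transposes. For any such product,

$$
\Big|\prod_i\hat D_i-\prod_iD_i\Big|_2\le\prod_i\big(|D_i|_2+|\hat D_i-D_i|_2\big)-\prod_i|D_i|_2 .
$$

Inserting Lemma A.1 gives explicit bounds $|\hat A-A|_2\le\eta_A$ and $|\hat F\hat\Pi-F\Pi|_2\le\eta_V$. When the five spectral norms and the five errors are bounded, $\eta_A$ and $\eta_V$ are at most a constant times the sum of those errors. The last lemma converts them into row-sum bounds, under hypotheses of the kind imposed in CHW's Lemma A.8 and Remarks A.1 and A.7.

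**LEMMA A.2.** *Let $0\le l<1$. Suppose that the sums of $l$-th absolute powers along rows are at most $\iota$ for $A,\hat A$ and at most $\nu$ for $V,\hat V$. Suppose also that $|V|_2,|\hat V|_2\le C$ and $|\Pi|_\infty,|\hat V|_\infty\le\nu$. Then*

$$
|\hat A-A|_\infty\le2\iota\,\eta_A^{1-l},\qquad|\hat B-B|_\infty\le\nu|\hat\Pi-\Pi|_\infty+2\nu^2(C^2\eta_V)^{1-l}.
$$

*Proof.* For the first bound, sum $|\hat A_{ij}-A_{ij}|\le\eta_A^{1-l}(|\hat A_{ij}|^l+|A_{ij}|^l)$ over $j$. The same argument applies to $\hat V-V=\hat V(\hat F\hat\Pi-F\Pi)V$, whose entries are at most $C^2\eta_V$ in modulus. Finally, $\hat B-B=(\hat\Pi-\Pi)\hat V+\Pi(\hat V-V)$. ∎
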